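\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newcommand{\Prb}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\title{\textbf{Which attrition can the closed-form\\ refreshment estimator correct?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franguridi and Kosenkova obtain a closed-form estimator for panels with attrition and refreshment by assuming that the probability of staying, given that the data lie in a lower orthant, is separable across waves.
We ask which populations admit selective attrition with this property, and we answer the question for Gaussian copulas of every dimension.
Under overlap, the data must contain an independent block of variables that either lies within one wave or is a negatively correlated pair. For the logistic link, this condition is also sufficient.
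Hence, in a Gaussian panel with positively autocorrelated variables, the closed form recovers the joint distribution only when the uncorrected balanced panel already does.
We also settle the question for affiliated bivariate densities, determine exactly how far overlap can be relaxed in the bivariate Gaussian case, and prove a sharp inequality between the asymptotic errors of the corrected and uncorrected estimators.
\end{abstract}

\section{Introduction}

A refreshment sample reveals the marginal distributions of the units that leave a panel, but not how their outcomes are related across waves.
An assumption on attrition has to fill this gap; see \citet{deng} for a survey.
\citet{hirano} assume that the probability of staying, given the values of the data, is a known function of a sum of two wave-specific terms.
\citet{bhatta} and \citet{raking} develop estimators under this \emph{additive nonignorability}, \citet{hoonhout} extend it to several waves, and \citet{testing} use it to test selection on observables.
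Additive nonignorability identifies the target distribution only implicitly. \citet{fk}, henceforth FK, therefore impose the same separability on the probability of staying given that the data lie in a lower orthant.
This yields an explicit formula for the target cumulative distribution function (CDF) and an estimator without tuning parameters.
FK give examples in which their assumption holds and compare it with additive nonignorability. We know of no further study of its scope.

The two assumptions differ in one basic respect.
Every function with values in $[0,1]$ is a possible probability of staying given the data.
A probability given an orthant is an average of such a function, and averages over nested orthants constrain each other.
So a given population need not admit \emph{any} selective attrition that satisfies FK's assumption.
We ask when it does.

Our main result is a classification of Gaussian copulas in all dimensions.
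Under overlap, and apart from two exceptional correlation patterns, the assumption is equivalent to the data being missing completely at random (MCAR).
For the logistic link, both exceptions do occur.
In the bivariate case with this link and a fixed attrition rate, the admissible mechanisms form a single point if the correlation is positive, an infinite-dimensional set if it is zero, and a one-parameter family if it is negative.
The proof conditions on extreme values, as in identification at infinity \citep{chamberlain}, and uses the standard connection between Gaussian tails and quadratic programs \citep[e.g.,][]{hashorva}.

Section~\ref{sec:frame} sets up the model and derives a restriction from the lower tail.
Section~\ref{sec:class} contains the classification and its counterpart for affiliated data.
Section~\ref{sec:robust} relaxes overlap and then separability.
Section~\ref{sec:mc} revisits FK's numerical work, and Section~\ref{sec:conc} lists open questions.
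The longer proofs are in the appendices.

\section{Framework and a tail restriction}\label{sec:frame}

Let $Z=(Z_1,Z_2)$ have CDF $F$, where $Z_t\in\R^d$ is the data in wave $t$.
Let $W$ indicate staying, with $p=\Prb(W=1)\in(0,1)$.
Write $F^w$ and $F^0$ for the CDFs of $Z$ among stayers and attriters, and use a subscript $t$ for wave marginals.
The panel and the refreshment sample identify $p$, $F^w$, $F_1$ and $F_2$, and hence $F_1^0$ and $F_2^0$.
Define
\[
w(z)=\Prb(W=1\mid Z=z),\qquad \pi(z)=\Prb(W=1\mid Z\le z),\qquad \pi_t(z_t)=\Prb(W=1\mid Z_t\le z_t).
\]
Thresholds may equal $+\infty$, and we condition only on orthants of positive probability.
We call $w$ the \emph{mechanism}, and we call it \emph{selective} if it is not a.s.\ constant, i.e., if MCAR fails.

Throughout, the link $G:\R\to(0,\infty)$ has a continuous, positive derivative.
We write $\Phi$ and $\varphi$ for the standard normal CDF and density, and $K$ for a finite constant that may change between occurrences.
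FK's identifying assumption is the following.

\begin{assumption}[separability]\label{a:sep}
$\pi(z_1,z_2)=G(k_1(z_1)+k_2(z_2))$ for some functions $k_1,k_2$.
\end{assumption}

\begin{assumption}[overlap]\label{a:ov}
The values of $\pi$ lie in a compact interval $J\subset G(\R)$.
\end{assumption}

Assumption~\ref{a:ov} holds for the logistic and probit links if $w$ is bounded away from $0$ and $1$. It holds for the exponential link if $w$ is bounded away from $0$.
FK do not impose it, and we examine its role in Section~\ref{sec:robust}.

Setting $z_1$ or $z_2$ to $\infty$ shows that we may take $k_t=G^{-1}(\pi_t)-G^{-1}(p)/2$.
We use this as the definition of $k_t$ whether or not Assumption~\ref{a:sep} holds.
FK's closed form is
\begin{equation}\label{eq:closed}
F^*=\frac{pF^w}{\pi^*},\qquad \pi^*(z_1,z_2)=G(k_1(z_1)+k_2(z_2)),
\end{equation}
with $F^*=0$ where $F^w=0$.
Their estimator $\hat F$ substitutes empirical CDFs into \eqref{eq:closed}, so its pointwise limit is $F^*$. The naive estimator, which uses only the balanced panel, converges to $F^w$.
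Under overlap, $F^*=F$ if and only if Assumption~\ref{a:sep} holds, and $F^w=F$ if and only if MCAR holds.

Our starting point is that, for events $A\subset B$, the law of total probability gives
\begin{equation}\label{eq:nested}
|\Prb(W=1\mid A)-\Prb(W=1\mid B)|\le \Prb(A^c\mid B).
\end{equation}

\begin{lem}\label{lem:tail}
Under Assumptions~\ref{a:sep} and~\ref{a:ov}, for all $z_1\le z_1'$ and $z_2$ with $F(z_1,z_2)>0$,
\[
|k_1(z_1)-k_1(z_1')|\le K\,\Prb(Z_1\not\le z_1\mid Z_1\le z_1',\,Z_2\le z_2).
\]
The same holds with the waves interchanged.
\end{lem}

\begin{proof}
The left side equals $|G^{-1}(\pi(z_1,z_2))-G^{-1}(\pi(z_1',z_2))|$, and $G^{-1}$ is Lipschitz on $J$. Apply \eqref{eq:nested}.
\end{proof}

The left side does not involve $z_2$, so we may choose $z_2$ to make the right side small.

\begin{exam}[Student copulas]
Let $Z$ be multivariate $t$ with $\nu$ degrees of freedom and any nonsingular scale matrix $\Sigma$.
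By rescaling and dominated convergence, as $\tau\to\infty$,
\[
\tau^\nu F(z_1,-\tau\mathbf 1)\to \text{const}\cdot\int_{x_1\le 0,\ x_2\le-\mathbf 1}(x'\Sigma^{-1}x)^{-(\nu+2d)/2}\,dx\in(0,\infty).
\]
The limit is the same for every $z_1\in\R^d$.
By Lemma~\ref{lem:tail}, $k_1$ is constant, and so is $k_2$ by symmetry.
Thus Assumptions~\ref{a:sep} and~\ref{a:ov} imply MCAR.
\end{exam}

\begin{exam}[deterministic covariates]\label{ex:age}
Suppose $Z_1$ contains a scalar $X$ and $Z_2$ contains $\psi(X)$, with $\psi$ strictly increasing.
The orthants $\{X\le x,\psi(X)\le\psi(x)\}$ and $\{\psi(X)\le\psi(x)\}$ are the same event.
With all other thresholds at $\infty$, Assumption~\ref{a:sep} gives $k_1(x)=k_1(\infty)$.
Hence $W$ is independent of $X$. This argument does not use overlap.
\end{exam}

\section{Admissible attrition mechanisms}\label{sec:class}

\textbf{Gaussian data}

\begin{assumption}\label{a:gauss}
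$Z$ is obtained by strictly increasing transformations of the coordinates of a vector with density $f$, where $M^{-1}\le f/\varphi_\Sigma\le M$. Here $M<\infty$, $\Sigma$ is a nonsingular correlation matrix, and $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.
\end{assumption}

If $f=\varphi_\Sigma$, we say that $Z$ has a Gaussian copula.
Allowing $M>1$ also covers a Gaussian copula among stayers, provided $w$ is bounded away from zero.

Join two of the $2d$ coordinates by an edge if their entry in $\Sigma$ is nonzero, and call the connected components of this graph \emph{blocks}.
A block is \emph{exceptional} if
\begin{enumerate}
\item[(E1)] it is contained in one wave, or
\item[(E2)] it consists of exactly two coordinates, one from each wave, and their entry in $\Sigma$ is negative.
\end{enumerate}

\begin{theorem}[Classification]\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a:sep}--\ref{a:gauss}, $\pi$ does not depend on the coordinates in non-exceptional blocks, and $W$ is independent of the vector of these coordinates. In particular, MCAR holds if no block is exceptional.
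\item[(b)] Suppose $Z$ has a Gaussian copula with an exceptional block and $G$ is logistic. Then, for every $p\in(0,1)$, some selective mechanism that is bounded away from $0$ and $1$ satisfies Assumption~\ref{a:sep}.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

No block is exceptional if every variable is positively correlated, in $\Sigma$, with its own lag.
The same is true, whatever the signs of the correlations, if $d\ge2$ and the graph is connected.
In these cases, under overlap, \emph{$\hat F$ is consistent for $F$ if and only if the naive estimator is}.
Even selection on first-wave observables is excluded.
By contrast, additive nonignorability with the logistic link allows any two index functions in any population.

The mechanisms behind (E2) can be described exactly.
Let $\mu_\lambda(s)=\lambda s/(1+(\lambda-1)s)$, which multiplies the odds of $s$ by $\lambda>0$. This is the proportional odds family of \citet{marshall}.

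\begin{theorem}[Negative correlation]\label{thm:neg}
Let $d=1$, let $G$ be logistic, and let $Z$ have a Gaussian copula with correlation $\rho\in(-1,0)$.
Under Assumptions~\ref{a:sep} and~\ref{a:ov}, there is $\lambda>0$ such that
\begin{equation}\label{eq:odds}
F_1^0=\mu_\lambda(F_1^w),\qquad F_2^0=\mu_{1/\lambda}(F_2^w),
\end{equation}
and $(F,p,\lambda)$ determines the mechanism.
Conversely, for every $p$ and every $\lambda$ close enough to $1$, such a mechanism exists and is bounded away from $0$ and $1$.
\end{theorem}

Appendix~\ref{app:neg} contains the proof.

\medskip\noindent\textbf{Affiliated data}

Now let $d=1$, and let $Z$ have a density $f$ that is positive on an open rectangle $I_1\times I_2$ and zero elsewhere.
Suppose $f$ is \emph{affiliated}: $f(x,y)f(x',y')\ge f(x,y')f(x',y)$ for $x<x'$ and $y<y'$.
Define
\[
L_1(x)=\lim_{y\downarrow\inf I_2}\Prb(Z_1\le x\mid Z_2\le y),\qquad x\in I_1,
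\]
and define $L_2$ symmetrically. The proof below shows that these limits exist.

\begin{theorem}[Affiliation]\label{thm:aff}
Fix $p\in G(\R)\cap(0,1)$.
If $L_1\equiv L_2\equiv1$, then Assumptions~\ref{a:sep} and~\ref{a:ov} imply MCAR.
Otherwise, they hold for an infinite-dimensional family of mechanisms bounded away from $0$ and $1$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:tail} with $z_1'=\infty$.

Let $H(x|y)=\Prb(Z_1\le x\mid Z_2=y)$.
Integrating the affiliation inequality shows that $H(x'|y)/H(x|y)$ is nondecreasing in $y$ for $x<x'\le\infty$.
Hence $H(x|y)$ increases to a limit as $y\downarrow\inf I_2$. This limit is $L_1(x)\ge F_1(x)>0$, and
\[
0\le\log L_1(x')-\log L_1(x)\le\log H(x'|y)-\log H(x|y).
\]
So $L_1$ is locally absolutely continuous, with $0\le L_1'\le L_1'/L_1\le\partial_xH/H$ a.e.

By symmetry, suppose $L_1\not\equiv1$. Then the range of $L_1$ contains an interval.
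Choose $\varepsilon>0$ with $[p-2\varepsilon,p+2\varepsilon]\subset G(\R)\cap(0,1)$.
For any $\varepsilon$-Lipschitz $h:[0,1]\to\R$ with $h(1)=0$, set
\[
a(x)=p+h(L_1(x)),\qquad w(x,y)=a(x)+a'(x)\frac{H(x|y)}{\partial_xH(x|y)}.
\]
Then $|w-p|\le2\varepsilon$ and $w\,\partial_xH=\partial_x(aH)$.
Integrating gives $\pi(x,y)=a(x)$, which satisfies both assumptions and equals $p$ at $x=\infty$.
\end{proof}

\begin{exam}[individual effects]
Let $Z_t=\alpha+\varepsilon_t$, where $\alpha,\varepsilon_1,\varepsilon_2$ are independent and $\varepsilon_t\sim N(0,1)$.
The density is affiliated by the composition formula for totally positive kernels \citep{karlin}.
Let $\underline\alpha\ge-\infty$ be the essential infimum of $\alpha$.
For $a>a'>\underline\alpha$,
\[
\Prb(\alpha>a\mid Z_2\le y)\le\frac{\Phi(y-a)}{\Prb(\alpha\le a')\,\Phi(y-a')}\to0\quad\text{as }y\to-\infty.
\]
Hence $L_t(x)=\Phi(x-\underline\alpha)$.
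Selective attrition is compatible with Assumptions~\ref{a:sep} and~\ref{a:ov} if and only if the individual effect is bounded below.
\end{exam}

\begin{exam}[sign conventions]
The Clayton copula $(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$, $\theta>0$, is affiliated and has $L_t\equiv1$, so it admits only MCAR.
If $Z$ has this copula, then $-Z$ is also affiliated, but $L_t(u)=1-(1-u)^{1+\theta}$ on the uniform scale.
Reversing the sign of the outcome therefore turns a single admissible mechanism into an infinite-dimensional family.
\end{exam}

\section{Weak overlap and misspecification}\label{sec:robust}

In this section, $d=1$, $\rho\in(0,1)$ and $\sigma=\sqrt{1-\rho^2}$.
We first determine how badly overlap must fail before selective attrition becomes possible.

\begin{theorem}[Weak overlap]\label{thm:weak}
Let $G$ be logistic and let $Z$ have a Gaussian copula with correlation $\rho$.
For $a>0$, consider the condition
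\begin{equation}\label{eq:weak}
\pi_t(1-\pi_t)\ge cF_t^{\,a},\quad t=1,2,\quad\text{for some }c>0.
\end{equation}
Assumption~\ref{a:sep} and \eqref{eq:weak} together imply MCAR if and only if $a<\rho^2/(1-\rho^2)$.
\end{theorem}

Appendix~\ref{app:weak} contains the proof.
When $\rho=0.8$, for instance, selection requires that in some wave the retention or attrition rate in the bottom fraction $u$ of the population vanish like $u^{16/9+o(1)}$ or faster.

Even without any bound of this kind, the assumption fixes the direction of selection.
The next result involves only observed distributions.

\begin{theorem}[Testable implications]\label{thm:obs}
Let $G$ be logistic and let $F^w$ have a Gaussian copula with correlation $\rho$. Suppose $F_t^w$ and $F_t^0$ are positive at the same points, $t=1,2$.
The observed distributions are compatible with Assumption~\ref{a:sep} if and only if $\pi_1$ and $\pi_2$ are nonincreasing.
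\end{theorem}

\begin{proof}
Put $A_t=F_t^0/F_t^w$, which is a strictly decreasing function of $\pi_t$.
Since $\pi/(1-\pi)=pF^w/((1-p)F^0)$, Assumption~\ref{a:sep} is equivalent to\footnote{That is, stayers and attriters share the dependence function $F/(F_1F_2)$ of \citet{sibuya}. The sufficiency half of Theorem~\ref{thm:obs} parallels FK's Example 5, which treats the exponential link.}
\[
F^0(x,y)=F^w(x,y)A_1(x)A_2(y).
\]
If the right side is a CDF, then $A_1(x)F^w(x,y)/F^w(x',y)\le A_1(x')$ for $x<x'$.
As $F_2^w(y)\downarrow0$, the ratio tends to one because $\rho>0$.
So $A_1$ is nondecreasing, and likewise $A_2$.

Conversely, if each $A_t$ is nondecreasing, it extends to the CDF of a random variable $\xi_t\in[-\infty,\infty)$.
Take $\xi_1$, $\xi_2$ and $(V_1,V_2)\sim F^w$ independent.
Then $(\max\{V_1,\xi_1\},\max\{V_2,\xi_2\})$ has CDF $F^wA_1A_2$, whose marginals are $F_1^0$ and $F_2^0$.
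\end{proof}

In this setting, the model is refuted whenever retention rises with the outcome, and \eqref{eq:closed} then assigns negative probability to some set of attriters.

Finally, we drop Assumption~\ref{a:sep} and ask whether it can hold approximately while attrition remains substantial.
The asymptotic errors of the naive and closed-form estimators are $\|F^w-F\|_\infty$ and $\|F^*-F\|_\infty$.

\begin{theorem}[Misspecification]\label{thm:stab}
Let $Z$ have a Gaussian copula with correlation $\rho$. Every mechanism satisfying Assumption~\ref{a:ov} obeys
\[
\|F^w-F\|_\infty\le K\,\|F^*-F\|_\infty^{\,1-\sqrt{1-\rho^2}},
\]
where $K$ depends only on $\rho$, $G$ and $J$.
If $J\cap(0,1)$ has nonempty interior, no such bound holds with a larger exponent.
\end{theorem}

Appendix~\ref{app:stab} contains the proof.
When $\rho=0.8$, the closed form can reduce an error of size $b$ at best to order $b^{5/2}$, whatever the mechanism.
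This power tends to one as $\rho\to1$.
It is large when $\rho$ is small, so in weakly persistent panels the assumption can be a good approximation even though it cannot hold exactly under selection.

\section{Implications for simulations and applications}\label{sec:mc}

FK's continuous Monte Carlo design combines a Gaussian copula with correlation $0.2$, $0.5$ or $0.8$, the logistic link, and the index $c_0+c_1z_1+c_2z_2$ on $[0,1]^2$.
The index is bounded, so overlap holds.
By Theorem~\ref{thm:main}, no joint distribution of $(Z,W)$ has these features unless $c_1=c_2=0$.
This is consistent with their Table 2, where the bias of the naive estimator never exceeds $0.002$.

Our results do not rule out their discrete design.
On a finite grid with positive cell probabilities, the mechanism obtained by differencing $\pi F$ is continuous in $\pi$. Every sufficiently small perturbation of $k_1$ and $k_2$ around MCAR is therefore admissible.

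Their empirical model includes age in both waves.
To the extent that age advances by the same amount for everyone, Example~\ref{ex:age} shows that Assumption~\ref{a:sep} requires attrition to be independent of age.
This can be checked from first-wave ages and the attrition indicator.
The restriction is avoided by conditioning on deterministic covariates instead of including them in $Z_t$, as \citet{raking} do for time-invariant ones.

\section{Conclusion}\label{sec:conc}

Separability on orthants restricts the attrition mechanism and the population jointly.
Although it involves two unrestricted functions, under overlap it leaves no room for selection in several standard models of persistent continuous data.
Its plausibility should therefore be assessed together with the dependence between waves.

We have not determined which links other than the logistic admit selection in case (E2), or the full range of $\lambda$ in Theorem~\ref{thm:neg}.
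Versions of Theorems~\ref{thm:aff}--\ref{thm:stab} for $d\ge2$ also remain open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Increasing transformations preserve orthant events, so we may assume that $Z$ has density $f$.
Superscripts denote coordinates, and ``correlation'' refers to entries of $\Sigma$.
Assumptions~\ref{a:sep}--\ref{a:gauss} are symmetric in the waves. They pass to subvectors, whose waves may have unequal dimensions, by setting the other thresholds to $\infty$.

Call a coordinate \emph{idle} in a subvector if the function $\pi$ of that subvector does not depend on it.
It suffices to check this at finite thresholds, since infinite ones are limits.

\medskip\noindent\textbf{Step 1} (Gaussian tails).
Let $Q(x)=x'\Sigma^{-1}x$, let $A$ be closed and convex with nonempty interior, and let $x_*$ minimize $Q$ on $A$.
For fixed $b$, as $\tau\to\infty$,
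\begin{equation}\label{eq:laplace}
Z/\tau\to x_*\quad\text{in probability, conditionally on } Z\in b+\tau A.
\end{equation}
Indeed, the conditional density of $(Z-b)/\tau$ is at most $M^2$ times the density on $A$ proportional to $\exp(-\tau^2Q(x+b/\tau)/2)$.
On $A$ we have $Q(x)\ge Q(x_*)+Q(x-x_*)$.
So this kernel integrates to $\exp(-\tau^2Q(x_*)/2+o(\tau^2))$ over $A$, and to at most $\exp(-\tau^2(Q(x_*)+\eta)/2+o(\tau^2))$ over $A\cap\{Q(x-x_*)>\eta\}$. This proves \eqref{eq:laplace}, which applies equally to subvectors.

Now take a set of coordinates $S$, a coordinate $l\notin S$, and a sign $s=\pm1$. Put $\beta=\Sigma_{SS}^{-1}\Sigma_{Sl}$.
We claim that, if $s\beta$ has a negative entry, there is $j\in S$ such that
\begin{equation}\label{eq:slack}
\Prb(Z^j>c\mid Z^S\le z^S,\ sZ^l\ge\tau)\to0\quad\text{for all finite }c,\ z^S.
\end{equation}
For the subvector $S\cup\{l\}$, we have $Q(x)=(x^S)'\Sigma_{SS}^{-1}x^S+(x^l-\beta'x^S)^2/\omega$ with $\omega>0$.
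Let $A=\{x^S\le0,\ sx^l\ge1\}$.
If $x_*^S=0$, then $x_*^l=s$, and $\partial Q/\partial x^i=-2s\beta_i/\omega$ is positive at $x_*$ for some $i\in S$.
Lowering $x^i$ would then reduce $Q$, a contradiction.
So $x_*^j<0$ for some $j\in S$, and \eqref{eq:laplace} gives \eqref{eq:slack}.

Combining \eqref{eq:slack} for $s=-1$ with Lemma~\ref{lem:tail} yields:
\begin{itemize}
\item[(P)] If $S$ lies in one wave, $l$ lies in the other, and $\beta$ has a positive entry, then some $j\in S$ is idle in $S\cup\{l\}$.
\end{itemize}

\noindent\textbf{Step 2} (idleness spreads along edges).
In any subvector, suppose $l$ is idle and is correlated with a coordinate that is not.
Let $S$ be the set of all coordinates that are not idle. Then $\pi$ is a function $\pi(z^S)$ of $z^S$ alone, and $\beta\ne0$.
We have $\Prb(W=1\mid Z^S\le z^S,Z^l\le c)=\pi(z^S)$ for all $c\le\infty$.
By subtraction,
\[
\Prb(W=1\mid Z^S\le z^S,\ sZ^l\ge\tau)=\pi(z^S)\quad\text{for both signs }s.
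\]
Choose $s$ so that $s\beta$ has a negative entry, and take $j$ from \eqref{eq:slack}.
Applying \eqref{eq:nested} and letting $\tau\to\infty$ shows that lowering $z^j$ does not change $\pi(z^S)$.
This contradicts $j\in S$.
Hence every neighbor of an idle coordinate is idle.

\medskip\noindent\textbf{Step 3} (reduction to three coordinates).
Fix a non-exceptional block. It suffices to prove:
\begin{itemize}
\item[(I)] The block contains correlated coordinates $i,l$ from different waves such that $W$ is independent of $Z^l$.
\end{itemize}
To see this, say $i$ is in wave 1.
By (I) and Assumption~\ref{a:sep}, $l$ is idle in the subvector $(Z_1,Z^l)$. So is $i$, by Step 2.
Thus $k_1$ does not depend on $z^i$, and $i$ is idle in $Z$.
By Step 2 again, the whole block is idle in $Z$.
Setting the thresholds in exceptional blocks to $\infty$ then gives the independence statement in (a).

The block meets both waves, so it has an edge between them.
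If some such edge has positive correlation, (P) applied to that pair gives (I).
Otherwise the block has at least three coordinates, because it is not of type (E2).
Add an adjacent coordinate to an edge between the waves.
After interchanging the waves if necessary, we obtain a connected subvector $(T,X,Y)$ with $T,X$ in wave 1 and $Y$ in wave 2.
We work with this subvector from now on.
Let $r$ be the correlation of $T$ and $X$, and let $\rho_T,\rho_X\le0$ be their correlations with $Y$. These two are not both zero.

\medskip\noindent\textbf{Step 4} (an identity in the upper tail).
For $x,y\in(-\infty,\infty]$, write $\bar\pi(x,y)=\pi(\infty,x,y)$ and $\bar F(x,y)=F(\infty,x,y)$, and set
\[
E_\tau(x)=\{T>\tau,\ X\le x\},\qquad \kappa_\tau(x)=\frac{k_1(\infty,x)-k_1(\tau,x)}{\Prb(E_\tau(x))}.
\]
Lemma~\ref{lem:tail} with $z_2=\infty$ gives $|\kappa_\tau(x)|\le K/\Prb(X\le x)$.
Differencing $\pi F$ in its first argument gives
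\[
\Prb(W=1,E_\tau(x),Y\le y)=\pi(\tau,x,y)\Prb(E_\tau(x),Y\le y)+[\bar\pi(x,y)-\pi(\tau,x,y)]\bar F(x,y).
\]
Divide by $\Prb(E_\tau(x))$ and apply the mean value theorem to $G$. For fixed $x,y$, as $\tau\to\infty$,
\begin{equation}\label{eq:upper}
\Prb(W=1,Y\le y\mid E_\tau(x))=\bar\pi(x,y)\Prb(Y\le y\mid E_\tau(x))+\kappa_\tau(x)g(x,y)\bar F(x,y)+o(1).
\end{equation}
Here $g=G'(G^{-1}(\bar\pi))$, which is bounded away from $0$ and $\infty$ by overlap.

\medskip\noindent\textbf{Step 5} (the case $r<0$).
Label $T$ and $X$ so that $\rho_X<0$.
The minimizer of $Q$ subject to a first coordinate of at least $1$ is $(1,r,\rho_T)$. So $\Prb(X\le x\mid T>\tau)\to1$ by \eqref{eq:laplace}.
We may therefore condition on $\{T>\tau\}$ instead of $E_\tau(x)$ in both probabilities in \eqref{eq:upper}.
Subtracting the resulting identities for finite $x<x'$ gives
\[
|\bar\pi(x,y)-\bar\pi(x',y)|\,\Prb(Y\le y\mid T>\tau)\le \frac{K\bar F(x',y)}{\Prb(X\le x)}+o(1).
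\]
Since $\rho_T\le0$, the probability $\Prb(Y\le y\mid T>\tau)$ is at least $\Phi(y)$ under $\varphi_\Sigma$. It is thus at least $M^{-3}\Prb(Y\le y)$ under $f$.
Letting $\tau\to\infty$ and using that $G^{-1}$ is Lipschitz on $J$, we get
\[
|k_1(\infty,x)-k_1(\infty,x')|\le\frac{K\,\Prb(X\le x'\mid Y\le y)}{\Prb(X\le x)}.
\]
The right side tends to zero as $y\to-\infty$, by \eqref{eq:laplace} and $\rho_X<0$.
So $W$ is independent of $X$, and (I) holds.

\medskip\noindent\textbf{Step 6} (the case $r\ge0$).
Now label $T$ and $X$ so that $\rho_T\le\rho_X$. Then $\rho_T<0$.
The regression coefficients of $Y$ on $(T,X)$ are
\[
\beta_T=\frac{\rho_T-r\rho_X}{1-r^2}\le\frac{\rho_T}{1+r}<0,\qquad \beta_X=\frac{\rho_X-r\rho_T}{1-r^2}.
\]
If $\rho_X=0$, connectedness forces $r>0$, so $\beta_X>0$. By (P) and Step 2, all three coordinates are idle, and (I) holds.

Suppose $\rho_X<0$.
In \eqref{eq:laplace}, the minimizer for $E_\tau(\infty)$ is $(1,r,\rho_T)$. Because $r\ge0$, the minimizer for $E_\tau(0)$ is $(1,0,\beta_T)$.
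In both cases $\Prb(Y\le y\mid E_\tau(x))\to1$ for every $y$.
For $x\in\{0,\infty\}$, pass to a sequence of $\tau$ along which $\Prb(W=1\mid E_\tau(x))\to q(x)$ and $\kappa_\tau(x)\to\kappa(x)$.
Then \eqref{eq:upper} becomes
\begin{equation}\label{eq:edge}
q(x)-\bar\pi(x,y)=\kappa(x)g(x,y)\bar F(x,y)\quad\text{for all }y.
\end{equation}
Letting $y\to-\infty$ shows that $q(x)\in J$ and that $k_2(y)$ has a limit $k_2(-\infty)$. Moreover,
\[
G^{-1}(q(x))-G^{-1}(\bar\pi(x,y))=k_2(-\infty)-k_2(y),
\]
which does not depend on $x$.
Since $G^{-1}$ is bi-Lipschitz on $J$, \eqref{eq:edge} gives
\[
K^{-1}|\kappa(\infty)|\Prb(Y\le y)\le|k_2(y)-k_2(-\infty)|\le K|\kappa(0)|\Prb(X\le0,Y\le y).
\]
As $y\to-\infty$, we have $\Prb(X\le0\mid Y\le y)\to0$, so $\kappa(\infty)=0$.
By \eqref{eq:edge}, $\bar\pi(\infty,y)$ is constant. So $W$ is independent of $Y$, and (I) holds.
This proves (a).

\medskip\noindent\textbf{Step 7} (exceptional blocks).
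Under a Gaussian copula, distinct blocks are independent. So if $w$ depends on one block only, then so does $\pi$.
For a block of type (E1), every such $w$ with values in a compact subset of $(0,1)$ satisfies Assumption~\ref{a:sep}, with one of $k_1,k_2$ constant.
For a block of type (E2), use the mechanism of Theorem~\ref{thm:neg} with $\lambda\ne1$.
This proves (b). \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

\noindent\textbf{Step 1} (necessity).
The derivation of \eqref{eq:edge} for $x=\infty$ uses only the pair $(T,Y)$ and $\rho_T<0$.
Apply it to $(Z_1,Z_2)$ on the normal scale. Since $G'=G(1-G)$,
\[
q-\pi_2=\kappa\,\pi_2(1-\pi_2)F_2,
\]
where $q\in J$ is a limit point of $\Prb(W=1\mid Z_1>\tau)$ as $\tau\to\infty$.
Dividing by $\pi_2(1-\pi_2)F_2$ gives
\[
\frac{q}{pF_2^w}-\frac{1-q}{(1-p)F_2^0}=\kappa.
\]
Subtracting the value at $\infty$ yields $1/F_2^0-1=\lambda(1/F_2^w-1)$, where $\lambda=q(1-p)/(p(1-q))$.
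That is, $F_2^0=\mu_{1/\lambda}(F_2^w)$.

By symmetry, $F_1^0=\mu_{\lambda'}(F_1^w)$ for some $\lambda'>0$.
Then $(1-F_1^w(\tau))/(1-F_1^0(\tau))\to\lambda'$. By the definition of $q$, this means $q/(1-q)=\lambda'p/(1-p)$, so $\lambda'=\lambda$.

Finally, \eqref{eq:odds} and $F_t=pF_t^w+(1-p)F_t^0$ determine $F_t^w$. They therefore determine $\pi_t$, $\pi$ and $w$.

\medskip\noindent\textbf{Step 2} (a separable candidate).
Take uniform marginals, and let $C$ and $c$ be the copula and its density.
Let $a$ be the inverse of the increasing bijection $s\mapsto ps+(1-p)\mu_\lambda(s)$ of $[0,1]$.
Define
\[
\pi(u,v)=p\int_0^1a'\big(\theta u+(1-\theta)(1-v)\big)\,d\theta,
\]
so that
\begin{equation}\label{eq:chord}
(u+v-1)\pi(u,v)=p\,[a(u)-a(1-v)].
\end{equation}
The function $a$ is smooth jointly in $(\lambda,u)$ and is the identity at $\lambda=1$. Hence $\pi\to p$ in $C^2([0,1]^2)$ as $\lambda\to1$.

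Put $s=a(u)$ and $s'=a(1-v)$.
Then $u+v-1=p(s-s')+(1-p)(\mu_\lambda(s)-\mu_\lambda(s'))$, and so
\[
\frac{\pi}{1-\pi}=\frac{p(s-s')}{(1-p)(\mu_\lambda(s)-\mu_\lambda(s'))}
=\frac{p}{(1-p)\lambda}\big(1+(\lambda-1)s\big)\big(1+(\lambda-1)s'\big).
\]
The two outer expressions also agree at $s=s'$, by continuity. Thus $\pi$ is separable under the logistic link.

\medskip\noindent\textbf{Step 3} (the candidate comes from a mechanism).
Let subscripts $u,v$ denote partial derivatives, and define $w=(\pi C)_{uv}/c$. Then
\begin{equation}\label{eq:w}
w-\pi=(\pi_uC_v+\pi_vC_u+\pi_{uv}C)/c.
\end{equation}
We claim that $C_u,C_v,C\le c$ when $u+v\le1$.
Put $x=\Phi^{-1}(u)$, $y=\Phi^{-1}(v)$, $\sigma=\sqrt{1-\rho^2}$ and $\xi=(y-\rho x)/\sigma$.
Since $x\le-y$ and $\rho<0$, we have $\xi\le y(1+\rho)/\sigma\le\max\{y,0\}$.
The ratio $R=\Phi/\varphi$ is increasing, so
\[
C_u/c=\sigma\varphi(y)R(\xi)\le\varphi(y)R(\max\{y,0\})\le1.
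\]
Likewise $C_v\le c$. Finally, $C(u,v)=\int_0^uC_u(s,v)\,ds\le\int_0^uc(s,v)\,ds=C_v\le c$.

For $u+v>1$, use the symmetry $C(u,v)=u+v-1+C(1-u,1-v)$.
By \eqref{eq:chord}, $(u+v-1)\pi$ has zero mixed derivative.
So \eqref{eq:w} also holds with $C(u,v)$ replaced by $C(1-u,1-v)$, and the same bounds apply in absolute value.

It follows that $|w-\pi|\le|\pi_u|+|\pi_v|+|\pi_{uv}|$ everywhere. Hence $w\to p$ uniformly as $\lambda\to1$.
For $\lambda$ near $1$, $w$ is therefore a mechanism bounded away from $0$ and $1$, and integrating $wc$ gives $\Prb(W=1,Z\le(u,v))=\pi C$.
By \eqref{eq:chord}, $\Prb(W=1)=p$, $F_1^w=a$ and $F_2^w(v)=1-a(1-v)$. This gives \eqref{eq:odds}. \qed

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

Take standard normal marginals and put $\gamma=\rho^2/\sigma^2$.

\medskip\noindent\textbf{Step 1} (the case $a<\gamma$).
Fix $x$ and let $\Delta=k_1(x)-k_1(\infty)$, so that $\pi(x,y)=G(G^{-1}(\pi_2(y))+\Delta)$.
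The logistic link satisfies $|(\log G')'|\le1$, and hence $G'(s+h)\ge e^{-|h|}G'(s)$.
Together with \eqref{eq:weak} and \eqref{eq:nested}, this gives
\[
c\,(1-e^{-|\Delta|})\Phi(y)^a\le|\pi(x,y)-\pi_2(y)|\le\Prb(Z_1>x\mid Z_2\le y)\le\Phi\Big(\frac{\rho y-x}{\sigma}\Big).
\]
As $y\to-\infty$, the right side is $\Phi(y)^{\gamma+o(1)}$. So $\Delta=0$.
Thus $k_1$ is constant, and so is $k_2$ by symmetry.

\medskip\noindent\textbf{Step 2} (the case $a\ge\gamma$).
For $\varepsilon\in(0,1)$, define
\[
A(x)=\exp(-\gamma\min\{x,0\}^2/2),\qquad \pi(x,y)=\frac{\varepsilon A(x)A(y)}{1+\varepsilon A(x)A(y)}.
\]
This function is nonconstant and separable under the logistic link. It satisfies \eqref{eq:weak} because $A\ge\Phi^\gamma$.
With subscripts $x,y$ for partial derivatives, it remains to show that
\[
w=(\pi F)_{xy}/f=\pi+(\pi_xF_y+\pi_yF_x+\pi_{xy}F)/f
\]
takes values in $[0,1]$.
Direct differentiation gives $0\le\pi_x\le\varepsilon A'(x)A(y)$ and $0\le\pi_{xy}\le\varepsilon A'(x)A'(y)$. Here $A'$ is bounded and vanishes on $[0,\infty)$.

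Put $\xi=(x-\rho y)/\sigma$ and $R=\Phi/\varphi$.
For $x<0$, we have $\xi\le\rho|\min\{y,0\}|/\sigma$, so $F_y/f=\sigma R(\xi)\le\sqrt{2\pi}/A(y)$.
Hence $\pi_xF_y/f\le K\varepsilon$, and $\pi_yF_x/f\le K\varepsilon$ by symmetry.

For the last term, we may assume $y\le x<0$.
If $x\le\rho y$, both partial derivatives of $\log f$ are nonnegative at $(x,y)$. Then $f(x-s,y-s')\le f(x,y)e^{-Q(s,s')/2}$ for $s,s'\ge0$, and so $F\le Kf$.
If $x>\rho y$, then $0<\xi\le\rho|y|/\sigma$, so $f\ge\varphi(y)A(y)/\sqrt{2\pi}$. Since $F\le\varphi(y)/|y|$ and $A'(y)=\gamma|y|A(y)$, we get $A'(y)F/f\le K$.

Therefore $0\le w\le K\varepsilon$, with $K$ depending only on $\rho$. Take $\varepsilon$ small. \qed

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

\noindent\textbf{Step 1} (a Gaussian inequality).
Take uniform marginals. Put $e(u,v)=\Prb(Z_1>u\mid Z_2\le v)$ and $m=(1-\sigma)/\sigma$.
We claim that
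\begin{equation}\label{eq:gauss}
u\,e(u,v)\le K(v/u)^m\quad\text{for }0<v\le u\le1.
\end{equation}
Suppose first that $u\le1/2$, and write $u=\Phi(-x)$ and $v=\Phi(-y)$ with $0\le x\le y$.
We have $e(u,v)\le\Phi((x-\rho y)/\sigma)$, and $\Phi(-x)$ is within constant factors of $\exp(-x^2/2)/(1+x)$. Hence
\[
u\,e(u,v)\Big(\frac uv\Big)^m\le K\Big(\frac{1+y}{1+x}\Big)^m\exp(-D/2),\qquad
D=x^2+\frac{(\rho y-x)_+^2}{\sigma^2}-m(y^2-x^2).
\]
If $\rho y<x$, then $(1+y)/(1+x)\le1/\rho$ and $D\ge x^2/(1+\sigma)\ge0$.
If $\rho y\ge x$, expanding gives
\[
\sigma^2D=\big(\sqrt{1-\sigma}\,y-\sqrt{1+\sigma}\,x\big)^2,
\]
so that $(1+y)/(1+x)\le K(1+\sqrt D)$.
In both cases \eqref{eq:gauss} follows.

For $v\le1/2<u$, use $e(u,v)\le e(1/2,v)$. For $v>1/2$, the claim is trivial.

\medskip\noindent\textbf{Step 2} (the bound).
Let $\delta=\|F^*-F\|_\infty$. The case $\delta\ge1$ is trivial, and $\delta=0$ is covered by Theorem~\ref{thm:main}, so assume $0<\delta<1$.
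The values of $\pi$ and $\pi^*$ lie in a compact subinterval of $G(\R)$ that depends only on $G$ and $J$. On this interval, $G^{-1}$ is bi-Lipschitz.
By \eqref{eq:closed},
\begin{equation}\label{eq:defect}
|\pi-\pi^*|F=\pi^*|F^*-F|\le K\delta.
\end{equation}
Also, $G^{-1}(\pi^*)-G^{-1}(\pi_2)=G^{-1}(\pi_1)-G^{-1}(p)$.
If $e(u,v)\le1/2$, then $F(u,v)\ge v/2$, and \eqref{eq:defect} and \eqref{eq:nested} give
\[
|\pi_1(u)-p|\le K|\pi^*(u,v)-\pi_2(v)|\le K\big(\delta/v+e(u,v)\big).
\]
The resulting bound on $|\pi_1(u)-p|$ holds trivially if $e(u,v)>1/2$.
Choose $v=u\delta^\sigma$ and apply \eqref{eq:gauss} to obtain $u|\pi_1(u)-p|\le K\delta^{1-\sigma}$.
The same bound holds for $\pi_2$.
Hence, for all $u,v$,
\[
p|F^w-F|=|\pi-p|F\le|\pi-\pi^*|F+K\big(u|\pi_1(u)-p|+v|\pi_2(v)-p|\big)\le K\delta^{1-\sigma}.
\]
Since $p\ge\min J>0$, the bound follows.

\medskip\noindent\textbf{Step 3} (sharpness).
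Take standard normal marginals, and choose $p$ and $\varepsilon>0$ with $[p-\varepsilon,p+\varepsilon]\subset J\cap(0,1)$.
With $R=\Phi/\varphi$ and $\tau$ large, put
\[
x_0=\tau\sqrt{1-\sigma},\qquad y_0=\tau\sqrt{1+\sigma},\qquad
\xi_0=\frac{1-x_0+\rho y_0}{\sigma}=x_0+\frac1\sigma,\qquad \eta=\frac{\varepsilon}{1+R(\xi_0)}.
\]
Let $h(x)=\eta(1-|x+x_0|)_+$ and
\[
w(x,y)=p+1\{y>-y_0\}\Big[h(x)+h'(x)\,\sigma R\Big(\frac{x-\rho y}{\sigma}\Big)\Big].
\]
Wherever $w\ne p$, the argument of $R$ is at most $\xi_0$. So $|w-p|\le\varepsilon$.
Since $\sigma R((x-\rho y)/\sigma)=F_y/f$, integration gives
\[
\pi F=pF+h(x)\big[F(x,y)-F(x,\min\{y,-y_0\})\big].
\]
Thus $\pi_2\equiv p$ and $\pi^*=\pi_1$, and
\[
(\pi-\pi^*)F=h(x)\Big[\frac{F(x,y)F(x,-y_0)}{\Phi(x)}-F(x,\min\{y,-y_0\})\Big].
\]
Both terms in the bracket lie in $[0,\Phi(-y_0)]$.
Since $\eta=\exp(-(1-\sigma)\tau^2/2+O(\tau))$, we conclude that
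\begin{align*}
\|F^*-F\|_\infty&\le\frac{\eta\,\Phi(-y_0)}{p-\varepsilon}=\exp\big(-\tau^2+O(\tau)\big),\\
\|F^w-F\|_\infty&\ge F_1^w(-x_0)-\Phi(-x_0)\ge\frac{\eta}{p}\big[\Phi(-x_0)-\Phi(-y_0)\big]=\exp\big(-(1-\sigma)\tau^2+O(\tau)\big).
\end{align*}
Letting $\tau\to\infty$ rules out every exponent larger than $1-\sigma$. \qed

\end{document}
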